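\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\orc}{\mathrm{or}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\title{The signal-to-noise threshold for oracle-rate convergence\\ of federated Expectation-Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the EM algorithm when each of $m$ clients holds $n$ observations from one of $K$ linear regressions in $\R^d$. Tao, Chandak and Kulkarni analysed it for $n\gtrsim\log K$ and a signal-to-noise ratio (SNR) of order at least $\sqrt K$, and asked whether $\sqrt K$ is tight. We show that for every $n\ge1$ the right order is $\sqrt{K^{2/n}-1}$. Above this level, well-initialized EM attains the error $\sigma\sqrt{K(d+\log K)/(mn)}$ of least squares with known labels. Well below it, for large $K$ and in the worst case, no estimator does. Our bounds require only the optimal sample size, have no extra logarithmic factors, and do not involve the largest distance between components. For $n\gtrsim\log K$ they allow any initial error that is a fixed fraction, less than one half, of the minimum separation. With a constant factor more data per client, they hold along the whole trajectory without sample splitting.
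\end{abstract}

\noindent\textbf{Keywords:} federated learning, EM algorithm, mixed linear regression, minimax rate.

\section{Introduction}

In federated learning a server fits a model to data that remain with many clients \cite{mcmahan}. The clients rarely share one distribution. A tractable description of their differences is the federated mixture of linear regressions (FMLR), in which each of $m$ clients holds $n$ observations from one of $K$ regressions and the server is not told which. The Expectation-Maximization (EM) algorithm \cite{dempster} suits this model, because an iteration needs only weighted sums from the clients.

Tao, Chandak and Kulkarni \cite{tck} analysed this algorithm for general $K$. Let $\Dmin$ and $\Dmax$ be the smallest and largest distances between the regression vectors, let $\sigma^2$ be the noise variance, and put $\SNR=\Dmin/\sigma$. Their main result \cite[Theorem 4.3]{tck} assumes $\SNR\gtrsim\sqrt K$, $n\gtrsim\log K$, $m\gtrsim K\log K$, and a current error $D\le\alpha\Dmin$ with $\alpha<1/4$. For $m\lesssim e^n$, with $K$, $d$ and $\sigma$ held fixed, it states that the error after one iteration is at most of order
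\begin{equation}\label{eq:tck}
\frac{D}{mn^{1/4}}+\frac{\Dmax}{m\sqrt n}+(n^{3/2}\Dmin+n\Dmax)e^{-n}.
\end{equation}
They leave open the tightness of the SNR condition, the role of the dimension, and the minimax rate. The natural benchmark is the oracle estimator, which runs least squares on each true cluster. We therefore ask: \textit{how much signal does federated EM need in order to be as accurate as the oracle?}

\subsection{Our contributions}

The answer, up to a constant factor, is
\[
\Lambda_{n,K}=\sqrt{K^{2/n}-1}.
\]
This is of order $K$ for $n=1$, of order $\sqrt K$ for $n=2$, constant for $n\asymp\log K$, and of order $\sqrt{\log K/n}$ for larger $n$. In the regime studied in \cite{tck}, the SNR therefore need not grow with $K$, and it may tend to zero as $n$ grows.

\begin{itemize}
\item For every $n\ge1$ and $\SNR\gtrsim\Lambda_{n,K}$, population EM contracts to the truth, and empirical EM contracts down to the oracle error (Theorems \ref{thm:pop} and \ref{thm:emp}). Neither bound involves $\Dmax$. The range $\alpha<1/4$ is extended to $\alpha<1/2$, which is the largest possible.
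\item If $n$ is larger by a constant factor, all iterations may use the same data. The required sample size remains $mn\min\{1,\SNR^2\}\gtrsim K(d+\log K)$, and there is no upper limit on $m$ (Theorem \ref{thm:nosplit}).
\item Both the error rate and the threshold $\Lambda_{n,K}$ are optimal among all estimators (Theorem \ref{thm:lower}).
\end{itemize}

One point affects the comparison with \cite{tck}. For $m=n\to\infty$, the bound \eqref{eq:tck} is $O(n^{-5/4})$, whereas Theorem \ref{thm:lower}(a) shows that every estimator has error of order at least $n^{-1}$. So \eqref{eq:tck} cannot hold as printed. In the last step of its proof, a factor $(K^{-1}\vee m^{-1}\log(dK^2/\delta))^{1/2}$ is replaced by $m^{-1/2}$, which loses a term of order $(mn)^{-1/2}$. Our bounds contain this unavoidable term, with its optimal dependence on $K$, $d$ and $\sigma$.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} fixes the model. Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

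\section{Related Work}\label{sec:related}

\textbf{Data Heterogeneity:}
Most guarantees for clustered federated learning concern hard assignments. Ghosh et al.\ \cite{ifca} use fresh samples in each round and reach the oracle rate up to factors in $K$, logarithms, and an additive term that is exponentially small in $n$. Kong et al.\ \cite{kong} take $n$ large enough for every client to be classified correctly, so that $n$ grows with the dimension and the target accuracy. Su, Xu and Yang \cite{sxy} avoid sample splitting. For balanced data they need $m\gtrsim K^3d$ and obtain an error of order $\sigma(K^2e^{-cn}+\sqrt{K^3d/m})$, both up to logarithms. The models in \cite{kong,sxy} are more general than ours, and those papers also construct an initialization. In panel data, asymptotic equivalence with the oracle for a fixed number of groups goes back at least to \cite{bm}.

\medskip\noindent
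\textbf{Mixture Models and EM Algorithm:}
The population-to-sample analysis of EM is due to \cite{bwy}. For $n=1$ and two symmetric components, minimax rates are known at every SNR \cite{khc}. For $n=1$ and general $K$, the closest result is that of Kwon and Caramanis \cite{kc}. With equal weights and sample splitting, they need $\SNR\gtrsim K\log^2K$ and $D\lesssim\Dmin/(K\log K)$, and obtain the error $\widetilde O(\sigma\sqrt{K^2d/m})$. The case $n=1$ of Theorem \ref{thm:emp} removes these logarithms from the conditions and a factor $\sqrt K$ from the error. Unlike us, they also estimate unequal weights. For $n>1$, Reisizadeh, Gatmiry and Ozdaglar \cite{rgo} show that a constant number of iterations suffices for two symmetric components, when the SNR exceeds a constant and $n\gtrsim d+\log m$. Federated EM for other forms of heterogeneity is studied in \cite{twf,igx}. Initial errors close to half the separation were handled for Gaussian mixtures in \cite{sn}, and superlinear convergence for noiseless alternating minimization was shown in \cite{gr}.

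Our proofs borrow several devices. Differentiating with respect to the true parameter while the iterate stays fixed is an idea of \cite{dtz}. Expanding around the oracle, and measuring a labeling by a distance-weighted loss, follow \cite{lz,gz}. The exchangeability of the true labels with a posterior draw is known as the Nishimori identity \cite{zk}. Decoupling by a random bipartition is standard \cite[Section 6.1]{vershynin}.

\section{Problem Setup and EM Algorithm}\label{sec:setup}

\subsection{The FMLR model}

Let $K\ge2$ and let $\theta_1^*,\dots,\theta_K^*\in\R^d$ be distinct. We use the model of \cite{tck}, written in matrix form.

\begin{assumption}[DGP]\label{as:dgp}
Client $j\in[m]$ observes $X_j\in\R^{n\times d}$ and $Y_j=X_j\theta^*_{Z_j}+\varepsilon_j$. The label $Z_j$ is uniform on $[K]$, the entries of $X_j$ are $\N(0,1)$, and the entries of $\varepsilon_j$ are $\N(0,\sigma^2)$ with $\sigma>0$ known. All these variables are independent.
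\end{assumption}

\subsection{Notation}

We drop the index $j$ for a generic client and write $\E_l=\E[\,\cdot\mid Z=l]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $\theta=(\theta_1,\dots,\theta_K)\in\R^{Kd}$ we set $\|\theta\|_{\max}=\max_k\|\theta_k\|\le\|\theta\|$. Given a failure probability $\delta\in(0,1)$, let
\[
N=\frac{mn}{K},\qquad L=\log\frac K\delta,\qquad \nu=\frac{d+L}{N},\qquad r_\star=\sigma\sqrt\nu,\qquad q=\min\{1,\SNR^2\}.
\]
Thus $N$ is the expected sample size of a cluster and $r_\star$ is the oracle rate. The positive constants $c,C$, and those hidden in $\lesssim$, depend only on the number $\alpha$ in Assumption \ref{as:init}. They may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

\subsection{EM Algorithm}

From a current value $\theta$, the E-step computes the weights
\[
w_k^j(\theta)=\frac{\exp(-\|Y_j-X_j\theta_k\|^2/2\sigma^2)}{\sum_{l}\exp(-\|Y_j-X_j\theta_l\|^2/2\sigma^2)}.
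\]
The population and empirical M-steps \cite[Propositions 3.2 and 3.3]{tck} are
\[
\theta_k^+=\E[w_kX^TX]^{-1}\,\E[w_kX^TY],\qquad
\widehat\theta_k^+=\widehat A_k^{-1}\sum_jw_k^jX_j^TY_j,
\]
where $\widehat A_k=\sum_jw_k^jX_j^TX_j$. The oracle estimator is
\[
\theta_k^{\orc}=G_k^{-1}\sum_{j:Z_j=k}X_j^TY_j,\qquad G_k=\sum_{j:Z_j=k}X_j^TX_j .
\]

\section{Main Results}\label{sec:results}

\begin{assumption}[Initialization]\label{as:init}
The starting point $\theta$ is independent of the data and satisfies $\|\theta-\theta^*\|_{\max}\le D\le\alpha\Dmin$, where $\alpha\in(0,1/2)$ is fixed.
\end{assumption}

The value $\alpha=1/2$ cannot be allowed. If the two closest components are both initialized at their midpoint, their iterates coincide forever.

Our bounds are expressed through
\[
\tau^2=\sigma^2+D^2,\qquad
\Gamma=\frac n2\log\Big(1+\frac{(1-2\alpha)^2\Dmin^2}{8\tau^2}\Big),\qquad
\rho=Ke^{-\Gamma}.
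\]
Up to a factor $2$, the number $\rho$ bounds the expected weight that a client gives to the wrong components. It is smaller than any prescribed constant as soon as
\begin{equation}\label{eq:threshold}
\SNR\ge C\Lambda_{n,K}\qquad\text{and}\qquad D\le\frac{\Dmin}{C\Lambda_{n,K}};
\end{equation}
see the start of Appendix \ref{app:proofs}. When $n$ exceeds a large multiple of $\log K$, the second condition follows from Assumption \ref{as:init}, and the first reduces to $n\,\SNR^2\gtrsim\log K$.

\begin{theorem}[Population contraction]\label{thm:pop}
Suppose Assumptions \ref{as:dgp} and \ref{as:init} hold and $\rho\le c$. Then
\[
\|\theta^+-\theta^*\|_{\max}\le C\rho D .
\]
\end{theorem}

There is no additive term, so population EM converges exactly to $\theta^*$ for each fixed $n$. While $D\ge\sigma$ we have $\rho\le K(CD/\Dmin)^n$, so the convergence is of order $n+1$ until the error reaches the noise level. We now turn to a finite number of clients.

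\begin{theorem}[Empirical contraction to the oracle]\label{thm:emp}
Suppose Assumptions \ref{as:dgp} and \ref{as:init} hold, and that
\begin{enumerate}
\item $\rho\le c$, as is the case under \eqref{eq:threshold};
\item $m\ge CKL$;
\item $mnq\ge CK(d+L)$.
\end{enumerate}
Put $\kappa=\rho+\nu/q$. With probability at least $1-\delta$,
\[
\|\widehat\theta^+-\theta^{\orc}\|_{\max}\lesssim\kappa D+\sqrt\kappa\,r_\star
\qquad\text{and}\qquad
\|\widehat\theta^+-\theta^*\|_{\max}\lesssim\kappa D+\sigma\sqrt{\frac{K(d+L)}{mn}} .
\]
\end{theorem}

Condition 2 is what is needed for every cluster to contain a client. Condition 3 is also necessary: the M-step needs $mn\gtrsim Kd$ even with known labels, and by Theorem \ref{thm:lower}(a) an error much smaller than $\Dmin$ needs $mn\,\SNR^2\gtrsim K(d+\log K)$. For fixed $K$, $d$, $\delta$ and SNR, the contraction factor is $O(1/(mn)+e^{-c'n})$ for some $c'>0$. Since $\Dmax$ is absent, the deterioration with large $\Dmax$ suggested in \cite{tck} does not occur at the level of rates.

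A one-step bound can be iterated only if each round uses new clients. The next theorem removes this restriction.

\begin{theorem}[No sample splitting]\label{thm:nosplit}
Suppose Assumptions \ref{as:dgp} and \ref{as:init} and conditions 2 and 3 of Theorem \ref{thm:emp} hold, and that
\begin{equation}\label{eq:nosplit}
n\log\Big(1+\frac{\Dmin^2}{\sigma^2+D^2}\Big)\ge C\log K .
\end{equation}
Let $\widehat\theta^{(t)}$ be the empirical EM iterates, started at $\widehat\theta^{(0)}=\theta$ and all computed from the same data. There are constants $c_0,C_0>0$ such that $\bar\kappa=e^{-c_0\Gamma}+\nu/q$ satisfies $C_0\bar\kappa\le1/2$ and, with probability at least $1-\delta$, we have $\|\theta^{\orc}-\theta^*\|_{\max}\le C_0r_\star$ and
\[
\|\widehat\theta^{(t)}-\theta^{\orc}\|\le(C_0\bar\kappa)^tD+C_0\sqrt{\bar\kappa}\,r_\star
\qquad\text{for all }t\ge1 .
\]
\end{theorem}

The norm on the left is taken over all $K$ components together. When $\bar\kappa\to0$, the total distance from EM to the oracle therefore becomes negligible compared with the rate $r_\star$ for a single component. Condition \eqref{eq:nosplit} is equivalent to $\Gamma\ge C\log K$, so it asks for only a constant factor more data per client than $\rho\le c$. It covers the regime $n\gtrsim\log K$, $\SNR\gtrsim\sqrt K$ of \cite{tck}.

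To state the lower bounds, call a radius $r$ \emph{unresolvable} at $\bar\theta\in\R^{Kd}$ if for every estimator $\widehat\theta$, which may depend on $\bar\theta$, there is a $\theta^*$ with
\[
\|\theta^*-\bar\theta\|_{\max}\le r\qquad\text{and}\qquad
\Prob_{\theta^*}\big(\|\widehat\theta-\theta^*\|_{\max}\ge r/10\big)\ge1/4 .
\]
In other words, no method can substantially improve on the initialization $\bar\theta$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Under Assumption \ref{as:dgp}, the following hold with a universal constant $c$.
\begin{enumerate}
\item[(a)] The radius $c\sigma\sqrt{(d+\log K)/N}$ is unresolvable at every $\bar\theta$, even if the labels are observed.
\item[(b)] Suppose $\sqrt2\,\|\bar\theta\|_{\max}\le\vartheta\sigma\Lambda_{n,K}$ with $0<\vartheta\le1$, and put $\omega=(\vartheta+1/K)^{1/4}$. If $m\ge Kd/\omega$, then the radius $c\sigma\sqrt{d/(\omega N)}$ is unresolvable at $\bar\theta$.
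\end{enumerate}
\end{theorem}

In part (b), take $d\ge K$ and let the $\bar\theta_k$ be orthogonal with length $\Dmin/\sqrt2$, so that $\vartheta=\SNR/\Lambda_{n,K}$. Fix $\delta<1/4$. If $K\to\infty$ and $\SNR/\Lambda_{n,K}\to0$, the unresolvable radius exceeds $r_\star$ by an unbounded factor, however large $m$ is. Then no estimator satisfies a bound of the form $D/20+Cr_\star$ with probability $1-\delta$. Hence the SNR condition in \eqref{eq:threshold} is of optimal order, uniformly in $n$. This is a threshold for attaining the oracle rate. We make no claim about slower rates below it.

\begin{corollary}[Number of iterations]\label{cor:iter}
Suppose $D\ge Cr_\star$, so that the starting point is not already optimal.
\begin{enumerate}
\item[(a)] Under the conditions of Theorem \ref{thm:emp}, $T$ rounds with $m$ new clients each give $\|\widehat\theta^{(T)}-\theta^*\|_{\max}\le(C\kappa)^TD+Cr_\star$ with probability at least $1-T\delta$.
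\item[(b)] Under the conditions of Theorem \ref{thm:nosplit}, suppose that $\SNR\le(q/\nu)^A$ and $m\le e^{A\Gamma}$ for some $A\ge1$. With probability at least $1-\delta$, $\|\widehat\theta^{(t)}-\theta^*\|_{\max}\lesssim r_\star$ for all $t\ge CA^2$.
\end{enumerate}
\end{corollary}

Part (b) extends the constant iteration count of \cite{rgo} to any number of components, to low SNR, and to $n\ll d$.

\section{Conclusions and future work}\label{sec:conclusion}

Well-initialized federated EM attains the oracle rate once the SNR is a large multiple of $\sqrt{K^{2/n}-1}$, and in the worst case no method can do so at a lower order of SNR. Three questions remain open.
\begin{itemize}
\item \textbf{Data reuse for very small clients:} When $n\ll\log K$, Theorem \ref{thm:nosplit} needs $\SNR\gtrsim K^{C/n}$, while Theorem \ref{thm:emp} needs only $K^{1/n}$. We have not closed this gap.
\item \textbf{Initialization:} We assume a starting point that is independent of the data. We also do not know whether the radius in \eqref{eq:threshold} is optimal for $n\ll\log K$.
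\item \textbf{Richer models:} Our proofs use Gaussian covariates, equal weights and a known variance.
\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:results}}\label{app:proofs}

We use the following standard facts; see \cite[Chapters 2, 4, 5 and 7]{vershynin}.
\begin{enumerate}
\item[(F1)] A vector $\xi\sim\N(0,\Sigma)$ has $\|\xi\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2x\|\Sigma\|}$ with probability at least $1-e^{-x}$.
\item[(F2)] A $p\times d$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt d+\sqrt{2x}$. If $p\ge d$, its least singular value is at least $\sqrt p-\sqrt d-\sqrt{2x}$. Each bound holds with probability at least $1-e^{-x}$.
\item[(F3)] A product of centered Gaussians with standard deviations $s_1,s_2$ has sub-exponential norm $\lesssim s_1s_2$. If $\|\zeta\|_{\psi_1}\le B$, then $\log\E e^{\lambda\zeta}\le\lambda\E\zeta+C\lambda^2B^2$ for $|\lambda|\le c/B$.
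\item[(F4)] The unit sphere of $\R^p$ has a net of at most $9^p$ points over which $\max\ip{\be}{\xi}\ge\|\xi\|/2$ for every vector $\xi$, and $\max|\be^TM\be|\ge\|M\|/2$ for every symmetric matrix $M$.
\end{enumerate}

Write $c_\alpha=(1-2\alpha)^2/8$ and $\Lambda=\Lambda_{n,K}$. If $c_\alpha\Dmin^2/\tau^2\ge A\Lambda^2$ with $A\ge1$, then
\[
\rho^{-2}\ge\Big(\frac{1+A\Lambda^2}{1+\Lambda^2}\Big)^n
=\big(1+(A-1)(1-K^{-2/n})\big)^n\ge1+\tfrac34(A-1),
\]
because $1-K^{-2/n}\ge1-4^{-1/n}\ge3/(4n)$. This proves the claim made about \eqref{eq:threshold}.

Next, $\tau^2\le\sigma^2+\Dmin^2/4$ gives $\Dmin^2/\tau^2\ge q/2$. Also, $\rho\le1$ gives $\log2\le\Gamma\le n\,\SNR^2/16$. Therefore, whenever $\rho\le1$,
\begin{equation}\label{eq:nq}
1\le nq\lesssim\Gamma .
\end{equation}
Throughout, $\bar w_k=w_k(\theta)-\mathbf 1\{Z=k\}$, and we condition on the starting point.

\subsection{Proof of Theorem \ref{thm:pop}}

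Since $\E[\mathbf 1\{Z=k\}X^T(Y-X\theta_k^*)]=0$, we have $\theta_k^+-\theta_k^*=A_k^{-1}B_k$, where
\[
A_k=\frac nKI_d+\E[\bar w_kX^TX],\qquad B_k=\E[\bar w_kX^T(Y-X\theta_k^*)].
\]
We also consider data generated from $\phi=\theta+s(\theta^*-\theta)$, $s\in[0,1]$, in place of $\theta^*$. The corresponding expectation is $\E^s$, so that $\E^1=\E$. For a unit vector $\be$, let
\begin{equation}\label{eq:Xi}
\Xi_k(\be)=\frac{\sqrt q}{\sigma}|\ip{X\be}{\varepsilon}|+q\|X\be\|^2+\frac{\|X(\phi_Z-\phi_k)\|^2}{\tau^2}.
\end{equation}
The identity $Y-X\phi_k=\varepsilon+X(\phi_Z-\phi_k)$ and Lemma \ref{lem:tilt} give, respectively,
\begin{equation}\label{eq:key}
|\ip{X\be}{Y-X\phi_k}|\le\frac{\tau}{\sqrt q}\,\Xi_k(\be),\qquad
\E^s\big[|\bar w_k|e^{c_1\Xi_k(\be)}\big]\le\frac{4\rho}K .
\end{equation}

\paragraph{Bounding $B_k$.} We claim that
\begin{equation}\label{eq:B}
\|B_k\|\lesssim n\rho D/K .
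\end{equation}
If $D\ge\sigma$, then \eqref{eq:key} with $s=1$ gives $\|B_k\|\lesssim\rho\tau/(K\sqrt q)$, and \eqref{eq:B} follows from \eqref{eq:nq}.

If $D<\sigma$, put $f(s)=\E^s[\bar w_k\ip{X\be}{Y-X\phi_k}]$, so that $f(1)=\ip{\be}{B_k}$. At $s=0$ the weight $w_k(\theta)$ is the posterior probability of $\{Z=k\}$, and hence $f(0)=0$. As a function of $(X,Y,Z)$, $\bar w_k$ is bounded and does not depend on $s$. Differentiating the Gaussian density of $Y$, with $u=\theta^*-\theta$, we get
\[
f'(s)=\E^s\Big[\bar w_k\Big(\ip{X\be}{Y-X\phi_k}\frac{\ip{Xu_Z}{\varepsilon}}{\sigma^2}-\ip{X\be}{Xu_k}\Big)\Big].
\]
Let $\be'$ and $\be''$ be unit vectors along $u_Z$ and $u_k$. As $\tau\le\sqrt2\sigma$, the inner bracket is at most a constant times
\[
\frac Dq\big(\Xi_k(\be)^2+\Xi_k(\be')^2+\Xi_k(\be)+\Xi_k(\be'')\big)
\]
in absolute value. By \eqref{eq:key} and \eqref{eq:nq}, $|f'(s)|\lesssim\rho D/(Kq)\le n\rho D/K$. This proves \eqref{eq:B}.

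\paragraph{Bounding $A_k$.} By \eqref{eq:key}, $\E[|\bar w_k|\|X\be\|^2]\lesssim\rho/(Kq)\le n\rho/K$. So $A_k\succeq\frac n{2K}I_d$ when $\rho\le c$, and the theorem follows from \eqref{eq:B}. \qed

\subsection{Proof of Theorem \ref{thm:emp}}

Put $u^{\orc}=\theta^{\orc}-\theta^*$. Subtracting the normal equations of the oracle from those of the M-step gives
\begin{equation}\label{eq:normal}
\widehat A_k(\widehat\theta_k^+-\theta_k^{\orc})=\widehat B_k-(\widehat A_k-G_k)u_k^{\orc},
\qquad\widehat B_k=\sum_j\bar w_k^jX_j^T(Y_j-X_j\theta_k^*).
\end{equation}

\paragraph{Bounding $\widehat B_k$.} The variable $\ip{\be}{\widehat B_k}$ is a sum of $m$ independent copies of $\xi=\bar w_k\ip{X\be}{Y-X\theta_k^*}$. For $0<\lambda\le\lambda_0=c_1\sqrt q/(2\tau)$, \eqref{eq:key} and \eqref{eq:nq} give
\[
\E[\xi^2e^{\lambda|\xi|}]\le\frac{\tau^2}{q}\E\big[|\bar w_k|\,\Xi_k(\be)^2e^{c_1\Xi_k(\be)/2}\big]\lesssim\frac{n\tau^2\rho}{K}.
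\]
By $e^x\le1+x+x^2e^{|x|}$ and \eqref{eq:B}, it follows that $\log\E e^{\lambda\ip{\be}{\widehat B_k}}\le CN\rho(\lambda D+\lambda^2\tau^2)$. Take $\lambda=\min\{\lambda_0,\tau^{-1}\sqrt{\nu/\rho}\}$. Markov's inequality and a union bound over $k$ and the net in (F4) give, with probability at least $1-\delta/4$,
\[
\frac{\|\widehat B_k\|}{N}\lesssim\rho D+\lambda\rho\tau^2+\frac\nu\lambda
\lesssim\rho D+(D+\sigma)\Big(\sqrt{\rho\nu}+\frac{\nu}{\sqrt q}\Big)
\lesssim\kappa D+\sqrt\kappa\,r_\star .
\]
The last step holds because $\sqrt{\rho\nu}$ and $\nu/\sqrt q$ are both at most $\min\{\kappa,\sqrt{\kappa\nu}\}$.

\paragraph{Bounding $\widehat A_k$.} By convexity and \eqref{eq:key},
\[
\E\exp(c_1q|\bar w_k|\|X\be\|^2)\le1+\E\big[|\bar w_k|e^{c_1\Xi_k(\be)}\big]\le1+4\rho/K .
\]
The same union bound gives, with probability at least $1-\delta/4$,
\[
\|\widehat A_k-G_k\|\lesssim\frac{m\rho/K+d+L}{q}\le\kappa N\qquad\text{for all }k .
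\]

\paragraph{Final bound.} On the event of Lemma \ref{lem:oracle}, $G_k\succeq\frac N4I_d$ and $\|u_k^{\orc}\|\lesssim r_\star$. Since $\kappa$ is small, $\widehat A_k\succeq\frac N8I_d$. Both claims now follow from \eqref{eq:normal}. \qed

\subsection{Proof of Theorem \ref{thm:nosplit}}\label{app:nosplit}

We regard the E-step as a distribution on labelings $z\in[K]^m$ and control all labelings at once. In this proof $\theta$ denotes an arbitrary point, which may depend on the data. Let $\RSS(z,\theta)=\sum_j\|Y_j-X_j\theta_{z_j}\|^2$ and
\[
\mu_\theta(z)=\prod_jw^j_{z_j}(\theta)\ \propto\ \exp(-\RSS(z,\theta)/2\sigma^2),\qquad\mu^*=\mu_{\theta^*}.
\]
The symbol $\E_\mu$ denotes an average over $z\sim\mu$ with the data held fixed.

For a labeling $z$, let $S=\{j:z_j\ne Z_j\}$, $s=|S|$ and $\varepsilon_S=(\varepsilon_j)_{j\in S}$. For $\pi\in\{z,Z\}$, let $M_\pi$ be the $ns\times Kd$ matrix with $M_\pi v=(X_jv_{\pi_j})_{j\in S}$. Define
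\[
a=(M_Z-M_z)\theta^*,\qquad\ell=\|a\|^2,\qquad W=M_z^T(\varepsilon_S+a)-M_Z^T\varepsilon_S .
\]
All of these objects depend on $z$. With $u=\theta-\theta^*$,
\begin{equation}\label{eq:rss}
\RSS(z,\theta)-\RSS(Z,\theta)=\|\varepsilon_S+a-M_zu\|^2-\|\varepsilon_S-M_Zu\|^2 .
\end{equation}
Let $\widehat A$ and $G$ be block diagonal with blocks $\widehat A_k$ and $G_k$. For $\mu=\mu_\theta$, identity \eqref{eq:normal} becomes
\begin{equation}\label{eq:normal2}
\widehat A(\widehat\theta^+-\theta^{\orc})=\E_\mu W-(\widehat A-G)u^{\orc},\qquad
\widehat A-G=\E_\mu[M_z^TM_z-M_Z^TM_Z].
\end{equation}

Let $\beta\in(0,1/2]$ be a constant to be chosen below. No hidden constant depends on it. Put
\[
b=\beta\Gamma,\qquad\eta=K^2e^{-b},\qquad H=d+L+Kme^{-b},\qquad h=H+bs,\qquad\kappa_1=\frac H{qN}.
\]
By \eqref{eq:nq}, $\kappa_1\le\nu/q+\eta$. By concavity of the logarithm, \eqref{eq:nosplit} makes $\Gamma/\log K$ as large as we wish. Once $\beta$ is fixed, we may therefore assume that $K^2\eta\le e^{-b/2}$, that $\nu\le\beta q$, and that $\kappa_1$ and $e^{-b/2}$ are as small as needed.

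\paragraph{The good event.} For each of the two fixed points $\theta\in\{\widehat\theta^{(0)},\theta^*\}$, Jensen's inequality and Lemma \ref{lem:tilt} give
\[
\E\exp(c_1\E_{\mu_\theta}\ell/\tau^2)\le\Big(\E\sum_kw_k(\theta)e^{c_1\|X(\theta_Z^*-\theta_k^*)\|^2/\tau^2}\Big)^m\le(1+2\rho)^m .
\]
Since $m\rho+L\le H$, with probability at least $1-\delta/4$ both points satisfy
\begin{equation}\label{eq:small}
\E_{\mu_\theta}\ell\lesssim\tau^2H .
\end{equation}
We work on the intersection of this event with the events of Lemmas \ref{lem:uniform} and \ref{lem:posterior}, which has probability at least $1-\delta$. The rest of the proof is deterministic.

\paragraph{Bounding the E-step.} Let $v=\theta-\theta^{\orc}$ satisfy $\|v\|^2\le\beta q\tau^2$. We claim that
\begin{equation}\label{eq:Estep}
\E_{\mu_\theta}\ell\lesssim(\sigma^2+\|v\|^2/q)H .
\end{equation}
Put $F=\sigma^2h+nsr_\star^2+(ns+h)\|v\|^2$. Since $u=u^{\orc}+v$, Lemma \ref{lem:uniform} gives
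\[
\|M_\pi u\|^2+|\ip{\varepsilon_S}{M_\pi u}|\lesssim F,\qquad 2|\ip{\varepsilon_S}{a}|\le\ell/4+C\sigma^2h .
\]
Expanding \eqref{eq:rss} and using $\|a-M_zu\|^2\ge\frac34\ell-3\|M_zu\|^2$, we obtain
\[
\RSS(z,\theta)-\RSS(Z,\theta)\ge\ell/2+2\sigma^2h-CF .
\]
Now $n\lesssim\Gamma/q$ by \eqref{eq:nq}, $r_\star^2\le\beta q\sigma^2$, and $\Gamma s\lesssim\ell/\tau^2+H$ by Lemma \ref{lem:uniform}(ii). Hence
\[
F\lesssim(\sigma^2+\|v\|^2)H+(\beta\sigma^2+\|v\|^2/q)\Gamma s\lesssim(\sigma^2+\|v\|^2/q)H+\beta\ell .
\]
Fix $\beta$ so small that the term $\beta\ell$ contributes at most $\ell/4$ to $CF$. Then, for every $z$,
\[
\mu_\theta(z)\le\frac{\mu_\theta(z)}{\mu_\theta(Z)}\le\exp\Big(-\frac{\ell}{8\sigma^2}-h+C\Big(1+\frac{\|v\|^2}{q\sigma^2}\Big)H\Big).
\]
Multiply by $e^{\ell/8\sigma^2}$ and sum over $z$, using $\sum_ze^{-h}\le1$ from \eqref{eq:count}. Jensen's inequality then gives \eqref{eq:Estep}.

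\paragraph{Bounding the M-step.} Let $\theta$ satisfy \eqref{eq:small} and put $\mu=\mu_\theta$. Lemma \ref{lem:uniform}(ii) gives $\Gamma\,\E_\mu s\lesssim H$. Hence $\E_\mu h\lesssim H$ and $\E_\mu[ns]\lesssim H/q$. By \eqref{eq:normal2} and Lemma \ref{lem:uniform}(i),
\begin{equation}\label{eq:gram}
\|\widehat A-G\|\lesssim H/q=\kappa_1N,\qquad\text{and so}\qquad\widehat A\succeq\tfrac N8I .
\end{equation}
The right side of the first identity in \eqref{eq:normal2} is the $\mu$-average of
\[
M_z^T(\varepsilon_S+a-M_zu^{\orc})-M_Z^T(\varepsilon_S-M_Zu^{\orc}).
\]
By Lemma \ref{lem:uniform}, this vector has norm $\lesssim(ns+h)^{1/2}(\sigma^2h+nsr_\star^2+\ell)^{1/2}$. The Cauchy--Schwarz inequality and $r_\star^2\le q\sigma^2$ give
\begin{equation}\label{eq:Mstep}
\|\widehat\theta^+-\theta^{\orc}\|\lesssim\frac1N\sqrt{\frac Hq}\sqrt{\sigma^2H+\E_\mu\ell}
=\kappa_1\sqrt q\,\sqrt{\sigma^2+\E_\mu\ell/H}.
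\end{equation}

\paragraph{Induction.} Let $V_0=D$ and $V_t=\|\widehat\theta^{(t)}-\theta^{\orc}\|$ for $t\ge1$. If $\widehat\theta^{(t)}$ satisfies \eqref{eq:small}, then \eqref{eq:Mstep} gives $V_{t+1}\lesssim\kappa_1\sqrt q\,\tau$. For small $\kappa_1$ this implies $V_{t+1}^2\le\beta q\tau^2$. Then \eqref{eq:Estep} shows that $\widehat\theta^{(t+1)}$ satisfies \eqref{eq:small}, with a constant that does not depend on $t$. So all iterates satisfy \eqref{eq:small}. Insert \eqref{eq:small} for $t=0$, and \eqref{eq:Estep} for $t\ge1$, into \eqref{eq:Mstep}. This gives
\begin{equation}\label{eq:rec}
V_{t+1}\lesssim\kappa_1(V_t+\sigma\sqrt q)\qquad\text{for all }t\ge0 .
\end{equation}
Take $c_0=\beta/2$. The theorem follows by summing a geometric series once we prove
\begin{equation}\label{eq:goal}
V_{t+1}\lesssim\bar\kappa V_t+\sqrt{\bar\kappa}\,r_\star\qquad\text{for all }t\ge0 .
\end{equation}

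\paragraph{Few clients: $Kme^{-b}\le d+L$.} Here $\kappa_1\le2\nu/q$, and so $\kappa_1\sigma\sqrt q\le2\sqrt{\nu/q}\,r_\star$. Thus \eqref{eq:rec} implies \eqref{eq:goal}.

\paragraph{Many clients: $Kme^{-b}>d+L$.} Here $\kappa_1\le2\eta/(nq)\le2\eta$ and $r_\star\le\sigma\sqrt{\eta/n}$. Bound \eqref{eq:rec} gives $V_{t+1}\lesssim\eta(V_t+\sigma/\sqrt n)$, and the last term does not vanish as $m\to\infty$. Let $u=\widehat\theta^{(t)}-\theta^*$, and let $c_2$ be a small constant. If $\|u\|>c_2\sigma/\sqrt n$, we still get $V_{t+1}\lesssim\eta(V_t+\|u\|)$.

Suppose instead that $\|u\|\le c_2\sigma/\sqrt n$. We compare $\mu=\mu_{\widehat\theta^{(t)}}$ with the true posterior $\mu^*$. By \eqref{eq:rss},
\[
\log\frac{\mu(z)}{\mu^*(z)}=\text{const}+\frac{\ip Wu}{\sigma^2}-\frac{\|M_zu\|^2-\|M_Zu\|^2}{2\sigma^2}.
\]
Since $\KL(\mu^*\|\mu)\ge0$, we have $\KL(\mu\|\mu^*)\le(\E_\mu-\E_{\mu^*})\log(\mu/\mu^*)$. Put $J=\KL(\mu\|\mu^*)+Kd+L$. Apply Lemma \ref{lem:posterior} and \eqref{eq:gram} to both $\mu$ and $\mu^*$ to get
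\[
J\lesssim Kd+L+\frac{\|u\|}{\sigma}\big(\sqrt{\eta NJ}+\sqrt n\,J\big)+\frac{\eta N\|u\|^2}{\sigma^2}.
\]
Here $\sqrt n\|u\|/\sigma\le c_2$ and $Kd+L\le KNr_\star^2/\sigma^2$. For small $c_2$ we can solve for $J$, which gives $J\lesssim N(Kr_\star^2+\eta\|u\|^2)/\sigma^2$. A second application of Lemma \ref{lem:posterior} yields
\[
\frac{\E_\mu\|W\|}{N}\lesssim\sqrt{K\eta}\,r_\star+\eta\|u\|+\frac{\sqrt n}{\sigma}(Kr_\star^2+\eta\|u\|^2)\lesssim K\sqrt\eta\,r_\star+\eta\|u\| .
\]
By \eqref{eq:normal2}, \eqref{eq:gram} and $\|u^{\orc}\|\lesssim\sqrt K\,r_\star$, the same bound holds for $V_{t+1}$.

For every $t\ge0$ we have $\|u\|\lesssim\sqrt K(V_t+r_\star)$. So in both subcases $V_{t+1}\lesssim\sqrt K\eta V_t+K\sqrt\eta\,r_\star$. Since $K^2\eta\le e^{-b/2}\le\bar\kappa$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Take a maximal $1/5$-separated subset of the unit ball of $\R^d$ that contains $0$, and let $\mathcal V$ be the set of its nonzero points. Comparing volumes gives $|\mathcal V|\ge5^d-1\ge4^d$. For $v\in\mathcal V$, let $\theta^{k,v}$ be obtained from $\bar\theta$ by adding $rv$ to block $k$. These points are $r/5$-separated in $\|\cdot\|_{\max}$.

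Suppose that, for $M\ge4$ of these points, the law of the sample has KL divergence at most $\frac14\log M$ from its law under $\bar\theta$. By Fano's inequality, every test among them errs with average probability at least $1-\frac14-\frac{\log2}{\log M}\ge\frac14$. Hence $r$ is unresolvable.

\paragraph{Part (a).} With the labels observed, each divergence is at most $Nr^2/(2\sigma^2)$. Use all $M=K|\mathcal V|$ points.

\paragraph{Part (b).} Let $p_l$ be the density of $(X,Y)$ given $Z=l$ under $\bar\theta$, and let $w_l=p_l/\sum_kp_k$. Put $\gamma=1+\vartheta^2\Lambda^2$. Let $p_0$ be the density under which $X$ is standard Gaussian and $Y\sim\N(0,\gamma\sigma^2I_n)$ is independent of $X$. Integrating first over $Y$ and then over $X$ gives
\[
\int\frac{p_l^2}{p_0}=\Big(\frac{\gamma}{\sqrt{2\gamma-1-2\|\bar\theta_l\|^2/\sigma^2}}\Big)^n\le\gamma^{n/2}.
\]
Power means increase with their exponent, so
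\[
\gamma^{n/2}/K=\big(\vartheta^2+(1-\vartheta^2)K^{-2/n}\big)^{n/2}\le(\vartheta^2+K^{-2})^{1/2}\le\omega^4 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac1K\sum_l\E_lw_l\le\frac1K\int\max_lp_l\le\frac1K\Big(\sum_l\int\frac{p_l^2}{p_0}\Big)^{1/2}\le\omega^2 .
\]
Fix $k$ with $\E_kw_k\le\omega^2$. Let $Qp_k$ be the density of component $k$ under $\theta^{k,v}$. The $\chi^2$ divergence between the two one-client mixtures is
\[
\frac1K\E_k[w_k(Q-1)^2]\le\frac\omega K\big(\E_k(Q-1)^4\big)^{1/2}.
\]
Given $X$, the ratio $Q$ is lognormal. With $x=r^2\|Xv\|^2/\sigma^2$,
\[
\E_k[(Q-1)^4\mid X]=e^{6x}-4e^{3x}+6e^x-3\le21x^2e^{6x}.
\]
For $r=c\sigma\sqrt{d/(\omega N)}$, the condition $m\ge Kd/\omega$ gives $nr^2/\sigma^2\le c^2$. Therefore $\E[x^2e^{6x}]\lesssim(nr^2/\sigma^2)^2$. Since $\KL\le\chi^2$, the divergence for $m$ clients is $\lesssim\omega Nr^2/\sigma^2=c^2d$. For small $c$ this is at most $\frac14\log|\mathcal V|$. Use the points $\theta^{k,v}$, $v\in\mathcal V$. \qed

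\subsection{Proof of Corollary \ref{cor:iter}}

For (a), define $D_0=D$ and $D_{t+1}=C'(\kappa D_t+r_\star)$, where $C'$ is the constant in Theorem \ref{thm:emp}. Since $C'\kappa\le1/2$ and $D\ge2C'r_\star$, we have $D_t\le D$. The number $\rho$ is increasing in $D$. So Theorem \ref{thm:emp} applies in each round with radius $D_t$, conditionally on the earlier rounds.

For (b), note that $D/r_\star\le\max\{1,\SNR\}\sqrt{q/\nu}\le(q/\nu)^{A+1/2}$. By \eqref{eq:nq}, $q/\nu\le mnq\lesssim m\Gamma$, so $\log(q/\nu)\lesssim A\Gamma$. Hence
\[
\log(D/r_\star)\lesssim A^2\min\{\Gamma,\log(q/\nu)\}\lesssim A^2\log\frac1{C_0\bar\kappa},
\]
and Theorem \ref{thm:nosplit} gives the claim. \qed

\section{Auxiliary Lemmas}

The first lemma is the source of the threshold. It also explains the absence of $\Dmax$: weighting by $w_k$ shrinks the residual with respect to component $k$ to order $\tau$, however distant that component is.

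\begin{lemma}\label{lem:tilt}
Let $\theta$ be a fixed point with $\|\theta-\theta^*\|_{\max}\le D\le\alpha\Dmin$. Let $s\in[0,1]$, and let $\Xi_k$ be as in \eqref{eq:Xi}. There is a constant $c_1>0$ such that, for all $l\ne k$ and all unit vectors $\be$,
\[
\E_l^s\big[w_k(\theta)e^{c_1\Xi_k(\be)}\big]\le2e^{-\Gamma}.
\]
Consequently $\E^s[|\bar w_k|e^{c_1\Xi_k(\be)}]\le4\rho/K$, even if $\be$ depends on $Z$.
\end{lemma}

\begin{proof}
Let $R_0=\|\phi_l-\theta_l\|$ and $R_1=\|\phi_l-\theta_k\|$. Then $R_0\le sD$ and $R_1\ge\Dmin-(2-s)D$. It follows that
\[
R_1-R_0\ge(1-2\alpha)\Dmin\qquad\text{and}\qquad\frac{R_1-R_0}{R_1+R_0}\ge1-2\alpha .
\]
Put
\[
x=\frac{(R_1-R_0)^2}{8\tau^2},\qquad y=\min\{1,x\},\qquad\lambda=\frac{R_1-R_0}{4\tau^2(R_1+R_0)}.
\]
Then $(1+x)^{-n/2}\le e^{-\Gamma}$, $q\lesssim y$, $R_1^2\lesssim\tau^2x$ and $D^2\lesssim\tau^2y$.

Let $\xi_i$ be the $i$th row of $X$, and let $g_i=(\varepsilon_i/\sigma,\xi_i)\sim\N(0,I_{d+1})$. The $i$th residuals with respect to $\theta_l$ and $\theta_k$ are $\ip{a_0}{g_i}$ and $\ip{a_1}{g_i}$, where $a_0=(\sigma,\phi_l-\theta_l)$ and $a_1=(\sigma,\phi_l-\theta_k)$. Since $w_k\le\min\{1,w_k/w_l\}$ and $0<2\sigma^2\lambda\le1$,
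\[
w_k\le(w_k/w_l)^{2\sigma^2\lambda}=\exp\Big(-\lambda\sum_i\big(\ip{a_1}{g_i}^2-\ip{a_0}{g_i}^2\big)\Big).
\]
Let $\Omega=I+2\lambda(a_1a_1^T-a_0a_0^T)$. As $\|a_0\|\le\tau$, we have $\Omega\succeq\frac12I+2\lambda a_1a_1^T$. Let $\widetilde\E$ denote the expectation under which the $g_i$ are independent $\N(0,\Sigma)$ with $\Sigma=\Omega^{-1}$. Then
\begin{equation}\label{eq:tilted}
\E_l^s\big[w_ke^{c_1\Xi_k(\be)}\big]\le(\det\Omega)^{-n/2}\,\widetilde\E e^{c_1\Xi_k(\be)}.
\end{equation}
The Gram determinant $\|a_0\|^2\|a_1\|^2-\ip{a_0}{a_1}^2$ is at most $\|a_0\|^2\|a_1-a_0\|^2\le\tau^2(R_1+R_0)^2$. Thus
\[
\det\Omega=1+2\lambda(R_1^2-R_0^2)-4\lambda^2\big(\|a_0\|^2\|a_1\|^2-\ip{a_0}{a_1}^2\big)\ge1+2x .
\]

We need three properties of $\Sigma$. First, $\Sigma\preceq2I$.

Second, $\|\Sigma-I\|\lesssim\sqrt y$. This is immediate if $x\ge1$. If $x<1$, it follows from
\[
\|\Sigma-I\|\le2\|\Omega-I\|\le4\lambda\|a_1-a_0\|(\|a_0\|+\|a_1\|)\lesssim\sqrt x .
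\]

Third, $\widetilde\E\ip{\xi_i}{\phi_l-\phi_k}^2\lesssim\tau^2y$. Indeed, $\Omega\succeq2\lambda a_1a_1^T$ implies $a_1^T\Sigma a_1\le1/(2\lambda)\lesssim\tau^2$. So the variable $\ip{\xi_i}{\phi_l-\theta_k}=\ip{a_1}{g_i}-\varepsilon_i$ has variance $\lesssim\tau^2$. Its variance is also at most $2R_1^2\lesssim\tau^2x$. The remaining part $\ip{\xi_i}{\theta_k-\phi_k}$ has variance at most $2D^2\lesssim\tau^2y$.

Now $\Xi_k(\be)=\max_\pm\sum_i\zeta_i^\pm$, where
\[
\zeta_i^\pm=\pm\sqrt q\,\ip{\xi_i}{\be}\varepsilon_i/\sigma+q\ip{\xi_i}{\be}^2+\ip{\xi_i}{\phi_l-\phi_k}^2/\tau^2 .
\]
The three properties and $q\lesssim y$ show that, under $\widetilde\E$, each $\zeta_i^\pm$ has mean $\lesssim y$ and sub-exponential norm $\lesssim\sqrt y$. By (F3), $\widetilde\E e^{c_1\Xi_k(\be)}\le2e^{ny/8}$ for small $c_1$. Since $1+2x\ge(1+x)(1+y/2)\ge(1+x)e^{y/4}$, the right side of \eqref{eq:tilted} is at most $2(1+x)^{-n/2}\le2e^{-\Gamma}$.

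For the last claim, note that on $\{Z=k\}$ we have $|\bar w_k|=\sum_{l\ne k}w_l$ and $\Xi_k(\be)\le\Xi_l(\be)$. So the expectation is at most $1/K$ times a sum of $2(K-1)$ terms, each at most $2e^{-\Gamma}$.
\end{proof}

\begin{lemma}\label{lem:oracle}
Suppose $m\ge CKL$ and $\nu\le c$. With probability at least $1-\delta/4$, we have $G_k\succeq\frac N4I_d$ and $\|u_k^{\orc}\|\le C_1r_\star$ for all $k$, where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
By Chernoff's bound, a given cluster has fewer than $m/(2K)$ clients with probability at most $e^{-m/(8K)}$. The bound on $G_k$ then follows from (F2). Given the labels and the covariates, $u_k^{\orc}\sim\N(0,\sigma^2G_k^{-1})$, so (F1) applies. Take a union bound over $k$.
\end{proof}

The last two lemmas use the notation of Appendix \ref{app:nosplit}. Their constants do not depend on $\beta$.

\begin{lemma}\label{lem:uniform}
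Suppose $m\ge CKL$ and $\nu\le c$. With probability at least $1-\delta/2$, the conclusions of Lemma \ref{lem:oracle} hold and, for every labeling $z$ and each $\pi\in\{z,Z\}$,
\begin{enumerate}
\item[(i)] $\|M_\pi\|^2\lesssim ns+h$ and $\|M_\pi^T\varepsilon_S\|^2\lesssim\sigma^2h(ns+h)$;
\item[(ii)] $\ip{\varepsilon_S}{a}^2\lesssim\sigma^2h\ell$ and $\Gamma s\lesssim\ell/\tau^2+H$;
\item[(iii)] $\|M_\pi u^{\orc}\|^2+|\ip{\varepsilon_S}{M_\pi u^{\orc}}|\lesssim\sigma^2h+nsr_\star^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the labels $Z$. We have
\begin{equation}\label{eq:count}
\sum_ze^{-h}=e^{-H}\big(1+(K-1)e^{-b}\big)^m\le e^{-L}\le\delta .
\end{equation}
So it suffices to fix $z$ and to use each of the fewer than $25$ tail bounds below with failure probability $e^{-h}/100$. This corresponds to a deviation parameter $x=h+\log100\lesssim h$. Recall also that $h\ge d$.

(i) Let $X_S$ be the $ns\times d$ matrix that stacks the $X_j$, $j\in S$. Then $\|M_\pi v\|^2\le\sum_k\|X_Sv_k\|^2$, so $\|M_\pi\|\le\|X_S\|$ and (F2) applies. By (F1), $\|\varepsilon_S\|^2\lesssim\sigma^2(ns+h)$. Given $\varepsilon_S$, the vector $M_\pi^T\varepsilon_S$ is centered Gaussian, and its covariance has trace $d\|\varepsilon_S\|^2$ and norm at most $\|\varepsilon_S\|^2$. Apply (F1) again.

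(ii) Given the covariates, $\ip{\varepsilon_S}{a}\sim\N(0,\sigma^2\ell)$, which gives the first bound. Next, $\E e^{-\ell/2\tau^2}\le(1+\Dmin^2/\tau^2)^{-ns/2}\le e^{-\Gamma s}$. Markov's inequality gives $\Gamma s\le\ell/(2\tau^2)+h+\log100$. The second bound follows because $h\le H+\Gamma s/2$.

(iii), case $\pi=Z$. Let $\varepsilon\in\R^{mn}$ be the full noise vector. Let $P$ be the orthogonal projection that acts on each cluster by projecting onto the column space of its design matrix. Then $o:=M_Zu^{\orc}=(P\varepsilon)_S$. Given the covariates, $o$ is centered Gaussian with covariance of norm at most $\sigma^2$. When $G\succeq\frac N4I$, the trace of this covariance is at most $4\sigma^2\|X_S\|_F^2/N$. By (F1), $\|X_S\|_F^2\lesssim nsd+h$, and hence $\|o\|^2\lesssim nsr_\star^2+\sigma^2h$. Moreover,
\[
\ip{\varepsilon_S}{o}=\|o\|^2+\ip{((I-P)\varepsilon)_S}{o}.
\]
Given the covariates and $P\varepsilon$, the last term is centered Gaussian with variance at most $\sigma^2\|o\|^2$. Its absolute value is therefore $\lesssim\sigma\sqrt h\,\|o\|$.

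(iii), case $\pi=z$. Let $\widetilde u_k=u_k^{\orc}$ if this vector is defined and has norm at most $C_1r_\star$, and let $\widetilde u_k=0$ otherwise. It depends only on the data of cluster $k$. For a fixed sign and $j\in S$, put
\[
f_j=\big(\|X_j\widetilde u_{z_j}\|^2\pm\ip{\varepsilon_j}{X_j\widetilde u_{z_j}}\big)/\sigma^2 .
\]
For $\mathcal B\subseteq[K]$, let $S_{\mathcal B}=\{j\in S:z_j\in\mathcal B,\ Z_j\notin\mathcal B\}$. For a uniformly random $\mathcal B$, each $j\in S$ lies in $S_{\mathcal B}$ with probability $1/4$. By Jensen's inequality,
\[
\E\exp\Big(\sum_{j\in S}f_j\Big)\le\max_{\mathcal B}\E\exp\Big(4\sum_{j\in S_{\mathcal B}}f_j\Big).
\]
Condition on the data of the clusters in $\mathcal B$. The last sum then consists of $n|S_{\mathcal B}|$ independent terms, each with mean $\lesssim\nu$ and sub-exponential norm $\lesssim\sqrt\nu$. As $\nu\le c$, (F3) bounds the right side by $e^{Cns\nu}$. Markov's inequality for both signs completes the proof.
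\end{proof}

\begin{lemma}\label{lem:posterior}
Let $\Phi(x)=\sigma(\sqrt{\eta Nx}+\sqrt n\,x)$. With probability at least $1-\delta/4$, every probability measure $\mu$ on $[K]^m$ satisfies
\[
\E_\mu\|W\|\lesssim\Phi\big(\KL(\mu\|\mu^*)+Kd+L\big).
\]
\end{lemma}

\begin{proof}
Draw the data, and then draw $z\sim\mu^*$. The tuples $(X_j,Y_j,Z_j,z_j)$ are independent across $j$. Given $(X_j,Y_j)$, the labels $Z_j$ and $z_j$ are independent and have the same law. For a unit vector $f\in\R^{Kd}$,
\[
\ip fW=\sum_j\xi_j,\qquad\xi_j=\zeta_j(z_j)-\zeta_j(Z_j),\qquad\zeta_j(k)=\ip{X_jf_k}{Y_j-X_j\theta_k^*}.
\]
Both terms of $\xi_j$ have the law of $\ip{Xf_Z}{\varepsilon}$. Hence $\E\xi_j=0$ and, by (F3), $\|\xi_j\|_{\psi_1}\lesssim\sigma\sqrt n$. Also $\xi_j=0$ unless $z_j\ne Z_j$, and this event has probability at most $2\rho$ by Lemma \ref{lem:tilt} with $\theta=\theta^*$. For $0<\lambda\le c/(\sigma\sqrt n)$, the Cauchy--Schwarz inequality gives
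\[
\E e^{\lambda\xi_j}\le1+\lambda^2\E[\xi_j^2e^{\lambda|\xi_j|}]\le1+C\lambda^2\sigma^2n\sqrt\rho .
\]
Since $\beta\le1/2$, we have $mn\sqrt\rho=NK^{3/2}e^{-\Gamma/2}\le\eta N$. Chernoff's bound and (F4) give $\Prob(\|W\|>C\Phi(x))\le9^{Kd}e^{-x}$ for all $x\ge0$.

It follows that $U=\Phi^{-1}(\|W\|/C)$ satisfies $\E e^{U/2}\le1+9^{Kd}$. By Markov's inequality, $\log\E_{\mu^*}e^{U/2}\lesssim Kd+L$ with probability at least $1-\delta/4$. On this event, the Donsker--Varadhan inequality gives, for every $\mu$,
\[
\tfrac12\E_\mu U\le\KL(\mu\|\mu^*)+\log\E_{\mu^*}e^{U/2}\lesssim\KL(\mu\|\mu^*)+Kd+L .
\]
The function $\Phi$ is concave and increasing, with $\Phi(0)=0$. Jensen's inequality now gives the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bwy} S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45, 2017.
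\bibitem{bm} S. Bonhomme and E. Manresa. Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 2015.
\bibitem{dtz} C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}, 2017.
\bibitem{dempster} A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1977.
\bibitem{gz} C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.} 50, 2022. arXiv:1911.01018.
\bibitem{ifca} A. Ghosh, J. Chung, D. Yin and K. Ramchandran. An efficient framework for clustered federated learning. \emph{NeurIPS}, 2020. arXiv:2006.04088.
\bibitem{gr} A. Ghosh and K. Ramchandran. Alternating minimization converges super-linearly for mixed linear regression. \emph{AISTATS}, 2020. arXiv:2004.10914.
\bibitem{igx} M. Ibrahim, N. Gebraeel and W. Xie. A federated generalized expectation-maximization algorithm for mixture models with an unknown number of components. \emph{ICLR}, 2026. arXiv:2601.21160.
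\bibitem{kong} W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020. arXiv:2002.08936.
\bibitem{kc} J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. \emph{AISTATS}, 2020. arXiv:1905.12106.
\bibitem{khc} J. Kwon, N. Ho and C. Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. \emph{AISTATS}, 2021. arXiv:2006.02601.
\bibitem{lz} Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{rgo} A. Reisizadeh, K. Gatmiry and A. Ozdaglar. EM for mixture of linear regression with clustered data. \emph{AISTATS}, 2024. arXiv:2308.11518.
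\bibitem{sn} N. Segol and B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{sxy} L. Su, J. Xu and P. Yang. Global convergence of federated learning for mixed regression. \emph{NeurIPS}, 2022. arXiv:2206.07279.
\bibitem{tck} Z. Tao, R. Chandak and S. Kulkarni. Fast convergence of a federated Expectation-Maximization algorithm. arXiv:2408.05819, 2024.
\bibitem{twf} Y. Tian, H. Weng and Y. Feng. Towards the theory of unsupervised federated learning: non-asymptotic analysis of federated EM algorithms. \emph{ICML}, 2024.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zk} L. Zdeborov\'a and F. Krzakala. Statistical physics of inference: thresholds and algorithms. \emph{Adv. Phys.} 65, 2016.
\end{thebibliography}

\end{document}
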